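# Nonlinear Structural Correspondence and the Cost of Depth in Diagonal plus Low-Rank Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal plus low-rank (DLoR) network has weight matrices $\alpha I+UV^T$. For linear maps, its depth and rank are known to be interchangeable. We extend this correspondence to all continuous maps. Let $\kappa$ be the least rank, summed over layers, with which a DLoR network of unrestricted width approximates a map on $[0,1]^N$ to a given uniform accuracy. We prove that the least depth at rank $r$ lies between $\kappa/r$ and $C(\kappa/r+\log N)$, where $C$ is an absolute constant. Thus every DLoR network can be brought to logarithmic depth at a rank equal to its original total rank. We also determine the cost of going shallower. At depth $k$, rank $O(\kappa^2N^{1/\lceil k/2\rceil}\log N)$ always suffices, while an explicit rank-one ReLU network of depth $k+1$ requires rank $\Omega_k(N^{1/\lceil k/2\rceil})$. The upper bounds are independent of the accuracy and of all Lipschitz constants. Their analogue for networks that exchange bits is false.

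## 1 Introduction

The size of modern neural networks has made low-rank structure a standard design constraint (Hu et al., 2022). Such a constraint limits how much information a layer can move between coordinates. A designer can compensate with more layers or with higher rank, and needs to know the rate at which one replaces the other.

Chen, Li, Kim and Lavaei (2026) answered this question for linear maps. They showed that a non-scalar invertible matrix $W$ costs exactly $\lceil\kappa(W)/r\rceil$ DLoR factors of rank $r$, where $\kappa(W)=\min_{\gamma\ne0}\operatorname{rank}(W-\gamma I)$. Their *Structural Correspondence* places low-rank pieces either in parallel or in sequence. They reach nonlinear targets by simulating a dense network one matrix at a time, which leaves the cost of the target itself undetermined. This raises a question: are depth and rank interchangeable for nonlinear maps?

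There is good reason to expect not. In a nonlinear network, the quantity extracted by one layer decides what the next layer should extract. Communication complexity shows that such dependence cannot be removed cheaply when messages consist of bits (Nisan and Wigderson, 1993).

We show that for real-valued networks the answer is nevertheless yes, up to a constant factor and $O(\log N)$ extra layers. Our contributions are as follows:

- **The Nonlinear Structural Correspondence.** For every continuous map, the least depth at rank $r$ is determined by its total rank, up to a constant factor and an additive $O(\log N)$ (Theorem 2).
- **Depth Separation at Every Depth.** Removing one layer can raise the required rank from one to a power of $N$, for all widths and all continuous activations (Theorem 1). Consequently, the additive term above is optimal up to a factor $\log\log N$.
- **The Exact Exponent at Fixed Depth.** The worst-case rank needed to compress a network of bounded total rank to depth $k$ is $N^{1/\lceil k/2\rceil}$, up to a logarithmic factor (Theorem 3 and Section 5).

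## 2 Related Work

**Expressivity of Rank-Constrained Architectures.** Chen et al. (2026) prove depth lower bounds for linear targets. These concern networks of width $N$ and require either ReLU or exact representation. Zeng and Lee (2024) trade rank against depth for LoRA by matching weight matrices. Wagstaff et al. (2022) and Syed et al. (2026) bound the dimension needed by a single pooling layer. Our results compare networks of arbitrary depths on arbitrary continuous targets.

**Depth Separation and Rounds of Communication.** Depth separations for dense networks measure width (Telgarsky, 2016; Safran, 2026). Rank behaves instead like communication. Following $k$ pointers among $n$ vertices takes $O(k\log n)$ bits in $k$ rounds and $\Omega(n/k)$ bits in fewer (Nisan and Wigderson, 1993; Mao et al., 2024). Our hard target is a continuous version of this problem, and its analysis follows the pattern of round elimination (Miltersen et al., 1998). Abelson (1980) and Luo and Tsitsiklis (1993) count smooth real messages in exact computation. We know of no earlier general round-reduction theorem for continuous messages.

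**Continuous Measurements and Covering Dimension.** The closest precursor of our upper bounds is due to Krieg, Novak and Ullrich (2024). They recover a vector in $\mathbb R^N$ from $O(\log N)$ adaptive continuous measurements, by bisecting the colors of a cover and then encoding a cell in one number. Their choice of the next measurement is discontinuous, and the Borsuk–Ulam theorem shows that it must be, so no network can run their algorithm. We keep their encoding idea and replace the search by a continuous one that fails only where the answer is already known.

Our other ingredients are the covers of Ostrand (1965), multiplicative weights (Littlestone and Warmuth, 1994), parallel checking of a guessed trajectory (Song et al., 2021), and heavy-hitter sketches (Cormode and Muthukrishnan, 2005; Li and Nakos, 2018). Lemma 3 is an elementary form of a Lusternik–Schnirelmann argument used by Gromov (2010) and Karasev (2013).

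## 3 Theoretical Limits of Shallow DLoR Architectures

We first define the cost of a nonlinear map and show what shallow networks cannot do. Throughout, $N\ge2$, $Q=[0,1]^N$, $[n]=\{1,\dots,n\}$, and logarithms are binary. For maps on $Q$, $\|\cdot\|_\infty$ is the supremum over inputs and output coordinates. Proofs are in Appendix A.

### 3.1 The Total Rank of a Nonlinear Map

**Assumption 1.** The activation $\rho$ is continuous and not a polynomial, and it is differentiable at some point $c$ with $\rho'(c)\ne0$.

**Definition 1 (DLoR Network).** Each unit is assigned to one coordinate $i\in[N]$, called its *site*. The network computes
$$z_0=\rho(Ax+b_0),\qquad z_l=\rho\big((\alpha_lI+U_lV_l^T)z_{l-1}+b_l\big)\quad(1\le l\le L),\qquad G(x)=Pz_L+b\in\mathbb R^N.$$
The interfaces $A$ and $P$ connect each unit only to its own site. The matrices $U_l,V_l$ have $r_l\ge0$ columns. The *depth* is $L$, the *rank* is $\max_lr_l$, and the *total rank* is $\sum_lr_l$. The width is unrestricted.

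The hidden layers are those of Chen et al. Their interface pads the input with zeros, whereas ours may copy a coordinate to several units. In both cases, all interaction between coordinates passes through the low-rank terms.

**Definition 2 (Cost of a Map).** For continuous $F:Q\to\mathbb R^N$ and $\epsilon>0$, consider the DLoR networks with $\|G-F\|_\infty<\epsilon$. Let $\kappa_\epsilon(F)$ be their least total rank. Let $D_{r,\epsilon}(F)$ be the least depth among those of rank at most $r$.

**Definition 3 (Protocol).** A protocol with ranks $r_1,\dots,r_L$ consists of continuous maps $\phi_{l,i}$ and $g_i$. It computes
$$m_l=\sum_{i=1}^N\phi_{l,i}(x_i,m_1,\dots,m_{l-1})\in\mathbb R^{r_l},\qquad G_i(x)=g_i(x_i,m_1,\dots,m_L).$$
We say that round $l$ *publishes* the message $m_l$, and we call $(m_1,\dots,m_L)$ the *transcript*.

**Lemma 1 (Networks and Protocols).** *Every DLoR network is a protocol with the same ranks. Under Assumption 1, every protocol is a uniform limit of DLoR networks with the same ranks.*

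Hence the costs in Definition 2 do not depend on the activation. Publishing $x$ itself gives $\kappa_\epsilon(F)\le N$. On linear maps, total rank recovers the diagonal-rank complexity of Chen et al., $\delta(W)=\min_{D\text{ diagonal}}\operatorname{rank}(W-D)$, up to a constant.

**Proposition 1 (Linear Maps).** *If $F(x)=Wx$ and $\epsilon$ is sufficiently small, then $\delta(W)/3\le\kappa_\epsilon(F)\le\delta(W)$.*

### 3.2 Depth Separation Under Rank Constraints

Let $1\le k<N$ and $n=\lfloor N/(k+1)\rfloor$. Split the first $(k+1)n$ coordinates into blocks $x^0,\dots,x^k\in[0,1]^n$. For $u\in[0,1]^n$, with $u_0=0$, put
$$\Lambda(u,p)=\sum_{a=1}^n\big(\operatorname{ReLU}(u_a+p-a)-\operatorname{ReLU}(u_{a-1}+p-a)\big).$$
For an integer $p\in[n]$, the sum telescopes to $u_p$. Define
$$p_0=1,\qquad p_{j+1}=n\Lambda(x^j,p_j),\qquad F^{(k)}(x)=(p_{k+1}/n,0,\dots,0).$$
Thus each block specifies which entry of the next block is read.

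**Theorem 1 (Depth Separation).** *The map $F^{(k)}$ takes values in $Q$. It is computed exactly by a ReLU DLoR network of depth $k+1$, rank one and width at most $2N+1$. If $r\ge1$ and*
$$(2kr)^{\lceil k/2\rceil}\le n,$$
*then every protocol $G$ with $k$ rounds of rank at most $r$ satisfies $\|G-F^{(k)}\|_\infty\ge1/2$.*

Such a network does no better than a constant. The bound also covers zero padding, arbitrary diagonal matrices in place of $\alpha_lI$, and a different continuous activation at every unit, since all these networks are protocols.

## 4 The Nonlinear Structural Correspondence Framework

Theorem 1 weakens as $k$ grows and says nothing at logarithmic depth. We now show that no stronger separation exists there. Assumption 1 is in force, and proofs are in Appendix B.

### 4.1 Depth at a Prescribed Rank

**Theorem 2 (Nonlinear Structural Correspondence).** *There is an absolute constant $C$ such that, for every continuous $F:Q\to\mathbb R^N$, every $\epsilon>0$ and every integer $r\ge1$,*
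$$\left\lceil\frac{\kappa_\epsilon(F)}r\right\rceil\ \le\ D_{r,\epsilon}(F)\ \le\ C\left(\frac{\kappa_\epsilon(F)}r+\log N\right).$$

In particular, $D_{r,\epsilon}(F)=\Theta(\kappa_\epsilon(F)/r)$ whenever $r\le\kappa_\epsilon(F)/\log N$. For example, every rank-one network of depth $\sqrt N$ is a uniform limit of networks of depth $O(\log N)$ and rank $\lceil\sqrt N/\log N\rceil$.

**Main idea.** One real number can encode the whole input: round each coordinate on a fine grid and use the results as digits. A continuous encoder is spoiled when some coordinate lies near a cut point. Among many grids with well-separated cut points, at most $N$ are spoiled. However, by Borsuk–Ulam, no continuous search with far fewer than $N$ messages can always find a good one.

We therefore label the grids by unit vectors and use the mean label of the spoiled grids as a *guess for the next $r$ messages of the deep network*. All $r$ guesses can be checked at once. If they are right, the simulation advances by $r$ steps. If they are wrong, the direction of the error gives a reweighting that removes a quarter of the spoiled weight. So either $\lceil\kappa/r\rceil$ right guesses finish the simulation, or $O(\log N)$ wrong guesses locate a good grid and reveal the input.

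### 4.2 Rank at a Prescribed Depth

Checking many guesses simultaneously removes much more weight in each pair of rounds.

**Theorem 3 (Compression to Any Depth).** *There is an absolute constant $C$ with the following property. For every continuous $F:Q\to\mathbb R^N$, every $\epsilon>0$ and every $k\ge1$, some DLoR network $G$ of depth $k$ and rank at most*
$$C\,\kappa_\epsilon(F)^2\,N^{1/\lceil k/2\rceil}\log N$$
*satisfies $\|G-F\|_\infty<\epsilon$.*

**Remark 1 (Role of real arithmetic).** Theorems 2 and 3 bound depth and rank. They do not bound width or weight magnitudes, and the constructions use messages of very high precision. The pointer-chasing bounds in Section 2 rule out analogous theorems that count bits. The results concern expressivity and do not give a practical compression algorithm.

**Remark 2 (Vector-valued sites).** At the protocol level, the proofs of Theorems 2 and 3 are unchanged if each site holds several of the $N$ coordinates. They therefore apply to architectures that alternate unrestricted site-wise maps with sum pooling, and to two-party communication with continuous messages.

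## 5 The Cost of Reducing Depth

Let $R_N(k,s)$ be the least $R$ such that every DLoR network on $Q$ of total rank at most $s$ is a uniform limit of networks of depth $k$ and rank at most $R$. For $s\le k$, rank one suffices, since the messages can be published one at a time. The next result gives the exponent in all other cases. Proofs are in Appendix C.

**Corollary 1 (Exact Exponent).** *Fix $s>k\ge1$. There is $c_k>0$ such that, for all large $N$,*
$$c_kN^{1/\lceil k/2\rceil}\le R_N(k,s)\le Cs^2N^{1/\lceil k/2\rceil}\log N.$$

**Corollary 2 (The Additive Term Is Necessary).** *For all large $N$, there are $F$ and $r$ such that, for every $\epsilon\le1/2$,*
$$\kappa_\epsilon(F)\le r\qquad\text{and}\qquad D_{r,\epsilon}(F)>\frac{\log N}{2\log\log N}.$$

**When is depth worth more than rank?** At small depth, layers help in pairs. Up to logarithms, the worst-case rank is $N$ at depths 1 and 2, $N^{1/2}$ at depths 3 and 4, and $N^{1/3}$ at depths 5 and 6. Beyond depth $O(\log N)$, further layers reduce the total rank of any map by at most a constant factor. To see this, take $r=\lceil\kappa/\log N\rceil$ in Theorem 2 if $\kappa\ge\log N$, and use rank one otherwise.

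## 6 Conclusion

We showed that total rank governs the depth of DLoR networks for every continuous map, up to a constant factor and an additive logarithm. We also found the exact exponent of the rank required at each fixed depth. Two quantitative questions remain open: the $\log\log N$ gap in the additive term, and the optimal dependence on $\kappa$ in Theorem 3.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 1

Given a network, put $m_l=V_l^Tz_{l-1}$. By induction, a unit of $z_l$ at site $i$ is a continuous function of $x_i,m_1,\dots,m_l$. So the network is a protocol.

Conversely, for continuous non-polynomial $\rho$, the span of the functions $v\mapsto\rho(w^Tv+b)$ is dense in the continuous functions on any compact subset of Euclidean space (Leshno et al., 1993). Apply this to each $\phi_{l,i}$ and $g_i$ on a large box. By uniform continuity and induction on $l$, the perturbed protocols converge uniformly. We may thus assume that each $\phi_{t+1,i}$ (or $g_i$, when $t=L$) is a linear combination of features
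$$\rho(\xi_t+b),\qquad\text{where }\xi_l=ax_i+\sum_{j\le l}w_j^Tm_j.$$

Give each feature its own unit at site $i$. We keep this unit near $c$ until layer $t$, using the linearization of Kidger and Lyons (2020). For small $h>0$, set every $\alpha_l=\alpha:=1/(h\rho'(c))$. Give the unit input weight $h^ta$, and let its row of $U_l$ be $h^{t-l}w_l^T$ for $1\le l\le t$. Its bias is $c$ at layers $l<t$ and $b$ at layer $t$, with $\alpha\rho(c)$ subtracted whenever $l\ge1$. Let $V_{t+1}$ (or $P$) read the unit with the required coefficient. It is read at no other layer.

By induction on the layer and differentiability at $c$, the unit's pre-activation is $c+h^{t-l}(\xi_l+o(1))$ for $l<t$, and $\xi_t+b+o(1)$ at layer $t$. These estimates are uniform on $Q$ as $h\to0$. Hence all messages and outputs converge uniformly. ∎

### A.2 Proof of Proposition 1

If $W=D+UV^T$, publish $V^Tx$. This gives the upper bound.

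For the lower bound, assume $W$ is not diagonal. Choose disjoint $S,T\subset[N]$ of the largest common size $t$ such that $W_{S,T}$ is invertible. The matrix $W-W_{\cdot,T}W_{S,T}^{-1}W_{S,\cdot}$ vanishes on rows $S$ and on columns $T$. By maximality, it also vanishes at $(i,j)$ for distinct $i,j\notin S\cup T$. So it is a diagonal matrix plus a matrix supported on rows $T$ and columns $S$, and $\delta(W)\le3t$. This inequality also appears in Karam (2022).

Suppose a protocol has total rank below $t$. Fix the coordinates outside $T$, and let $x_T$ range over the sphere inscribed in $[0,1]^T$. By Borsuk–Ulam, two antipodal points have the same transcript, and hence the same outputs on $S$. The error is therefore at least $\sigma_{\min}(W_{S,T})/(2\sqrt t)$. ∎

### A.3 Two Topological Lemmas

**Lemma 2 (Ostrand Cover).** *Let $\mathcal O$ be an open cover of a compact set $Y\subset\mathbb R^d$. Then $Y$ is covered by $d+1$ finite families of bounded open boxes with two properties. Boxes in the same family have disjoint closures. For every box $B$, the set $\overline B\cap Y$ lies in a member of $\mathcal O$.*

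*Proof.* Take a cubic grid of mesh $\gamma$ and its shifts by $\frac{j\gamma}{d+1}(1,\dots,1)$ for $0\le j\le d$. Shrink every open cell by $\gamma/(3d+3)$ on each side. Each coordinate of a point falls in the gaps of at most one grid, so some grid covers the point. Take $\gamma\sqrt d$ below a Lebesgue number of $\mathcal O$, and discard the boxes that miss $Y$. ∎

For $S\subset I$, a *test map for $S$* is a continuous $f:[0,1]^I\to\mathbb R^S$ with $f_i=-1$ on $\{x_i=0\}$ and $f_i=1$ on $\{x_i=1\}$. A compact set $X\subset[0,1]^I$ is *$S$-essential* if every test map for $S$ has a zero in $X$. We use four facts.

1. The cube is $I$-essential. This is the Poincaré–Miranda theorem.
2. An $S$-essential set is $S'$-essential for $S'\subset S$. Extend a test map by the functions $2x_i-1$.
3. If $X\times X'$ is $S$-essential and $S$ consists of coordinates of $X$, then $X$ is $S$-essential.
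4. On an $\{i\}$-essential set, $x_i$ takes every value in $[0,1]$. For an interior value, use a function of $x_i$ that vanishes only there. The endpoints follow by compactness.

**Lemma 3 (Essential Fibers).** *Let $S_0,\dots,S_R$ be disjoint and nonempty, and let $X$ be $(S_0\cup\dots\cup S_R)$-essential. Then every continuous $\psi:X\to\mathbb R^R$ has a fiber that is $S_j$-essential for some $j$.*

*Proof.* Suppose not. For every $v\in\psi(X)$ and every $j$, some test map for $S_j$ has no zero on $\psi^{-1}(v)$. By compactness, these $R+1$ maps have no zero on $\psi^{-1}(O_v)$ for some neighborhood $O_v$ of $v$. Apply Lemma 2 to the cover $\{O_v\}$ of $\psi(X)$.

For the boxes $B$ of family $j$, the compact sets $\psi^{-1}(\overline B)$ are disjoint, and on each of them some test map for $S_j$ has no zero. These maps agree with the prescribed values on the facets. Tietze's theorem, applied to each coordinate, gives one test map $f^j$ for $S_j$ with no zero on any of these sets. Then $(f^0,\dots,f^R)$ is a test map with no zero on $X$, a contradiction. ∎

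### A.4 Proof of Theorem 1

**Range and realization.** The function $\Lambda$ is nondecreasing in each $u_a$. It equals $0$ at $u=0$ and $\operatorname{ReLU}(p)-\operatorname{ReLU}(p-1)\le1$ at $u=(1,\dots,1)$. So $F^{(k)}(Q)\subset Q$.

Use one unit for each ReLU term of each block, and set all $\alpha_l=1$. The input interface computes the terms of block $0$. For $j\ge1$, the units of block $j$ hold their nonnegative inputs until layer $j$. That layer adds the biases $-a$ and the scalar $p_j$. Since $p_j$ is a linear combination of the units of block $j-1$, this is a rank-one update. Layer $k+1$ writes $p_{k+1}/n$ into one further unit at site $1$.

**Lower bound.** Fix the unused coordinates and count their contributions with block $0$. Let $m_l^j$ be the contribution of block $j$ to $m_l$. It depends only on $x^j$ and $m_1,\dots,m_{l-1}$. Put $q=\lceil k/2\rceil$.

For each even $t\le k$, we construct fixed blocks $x^0,\dots,x^{t-1}$, compact sets $X_t,\dots,X_k\subset[0,1]^n$, and a set $S\subset[n]$ of size $(2kr)^{q-t/2}$ such that:

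- the messages $m_1,\dots,m_t$ are constant as $(x^t,\dots,x^k)$ ranges over $X_t\times\dots\times X_k$;
- this product is $(\{t,\dots,k\}\times S)$-essential;
- the pointer $p_t$ belongs to $S$.

For $t=0$, take the whole cube and $S=[(2kr)^q]$. Now suppose these data are given for some $t<k$.

*Step 1: choose $p_{t+1}$.* The contribution $m_{t+1}^{t+1}$ is a continuous map $X_{t+1}\to\mathbb R^r$, and $|S|\ge2kr\ge r+1$. By Lemma 3, it has a fiber $X'$ that is $\{b\}$-essential for some $b\in S$. By fact 4, we can fix $x^t\in X_t$ with $x^t_{p_t}=b/n$. Then $p_{t+1}=b$. If $t+1=k$, stop here.

*Step 2: fix two rounds of the later blocks.* Let $x^{t+1}$ range over $X'$ and $z$ over $Z=X_{t+2}\times\dots\times X_k$. Then $m_{t+1}$ depends only on $z$, and hence so does
$$\psi(z)=(m_{t+1}^j,m_{t+2}^j)_{j\ge t+2}.$$
This map has at most $2r(k-1)\le2kr-1$ coordinates. Split $S$ into $2kr$ equal parts. Lemma 3 gives a part $S'$ and a fiber of $\psi$ that is $(\{t+2,\dots,k\}\times S')$-essential. This fiber is a product over blocks. Indeed, the prescribed values of the $m_{t+1}^j$ fix $m_{t+1}$, after which each defining equation involves a single block.

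*Step 3: choose $p_{t+2}$.* Pick $a\in S'$ and fix $x^{t+1}\in X'$ with $x^{t+1}_b=a/n$. Now $p_{t+2}=a$, and both $m_{t+1}$ and $m_{t+2}$ are constant. This gives the data for $t+2$.

The process ends at $t=k$ if $k$ is even, and after Step 1 with $t=k-1$ if $k$ is odd. In both cases, $x^0,\dots,x^{k-1}$ and the whole transcript are fixed, while $x^k$ ranges over a $\{p_k\}$-essential set. So $G_1$ is constant, while $F^{(k)}_1=x^k_{p_k}$ takes both values $0$ and $1$. ∎

## Appendix B. Proofs for Section 4

By Lemma 1, it suffices to construct protocols. Write $\operatorname{clip}(v)=\min(1,\max(0,v))$.

### B.1 Public and Summable Functions

Let $T(x)$ be the transcript of the rounds constructed so far. A map on $Q$ is *public* if it is continuous and constant on the fibers of $T$. Since $Q$ is compact, a public map is a continuous function of $T(x)$. By Tietze's theorem, this function extends to the whole message space.

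A function is *summable* if it equals $\sum_i\psi_i(x_i,p(x))$ with $p$ public and each $\psi_i$ continuous. Summable functions are closed under addition and under multiplication by public functions. A round of rank $R$ can publish any $R$ of them.

**Lemma 4 (Sparse Publication).** *Let $f_1,\dots,f_M$ be summable. Let $\pi_1,\dots,\pi_M$ be public, with at most $R$ of them nonzero at each input. Then there are $R$ summable functions whose publication determines $f_a(x)$ whenever $\pi_a(x)\ne0$.*

*Proof.* Publish $\sum_aa^j\pi_af_a$ for $0\le j<R$. The transcript determines the support of $\pi$, and the Vandermonde system on this support has full column rank. ∎

### B.2 Reduction to a Fixed Point

Fix a protocol of total rank $s=\kappa_\epsilon(F)\le N$ with error below $\epsilon$. The case $s=0$ is trivial, so let $s\ge1$. List its scalar messages in order as $m(x)=(m_1,\dots,m_s)$. They solve
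$$m=\Phi(x,m),\qquad\Phi_t(x,p)=\sum_i\phi_{t,i}(x_i,p_1,\dots,p_{t-1}).$$
Truncate the arguments $p$ to a box containing $m(Q)$, and then rescale the messages. We may thus assume that $\Phi$ is uniformly continuous on $Q\times\mathbb R^s$ and that $\|\Phi\|_2\le1/2$.

Fix $\zeta>0$. A new transcript $T$ *resolves* $x$ if $\|m(x)-m(x')\|_\infty<\zeta$ whenever $T(x')=T(x)$.

It suffices to resolve every input. To see this, note that by compactness there is then $\theta>0$ such that $\|T(x)-T(x')\|<\theta$ already implies $\|m(x)-m(x')\|_\infty<\zeta$. Choose finitely many points $x^a$ such that the open $\theta$-balls around the $T(x^a)$ cover $T(Q)$. Average the vectors $m(x^a)$ with weights $\max(0,\theta-\|T(x)-T(x^a)\|)$. The result is public and lies within $\zeta$ of $m$. Substituting it into the output maps $g_i$ keeps the error below $\epsilon$ when $\zeta$ is small.

### B.3 Grids and the Potential

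Both proofs use one scheme with different parameters. The parameters are integers $J,g\ge1$, a finite *label set* $\mathcal L$, a compact set $Y\subset\mathbb R^d$, and continuous *scores* $\sigma_\ell:Y\to[0,\infty)$ satisfying
$$\max_{\ell\in\mathcal L}\sigma_\ell(y)>1\qquad\text{for all }y\in Y.\tag{1}$$

**Grids.** Choose $\gamma>0$ such that $\|x-x'\|_\infty<\gamma$ implies $\|m(x)-m(x')\|_\infty<\zeta$. Let $\mathcal G=\mathcal L^J\times[g]$. Choose pairwise disjoint finite sets $Z_\nu\subset(0,1)$, one for each $\nu\in\mathcal G$, each cutting $[0,1]$ into intervals shorter than $\gamma$.

Choose continuous functions $\beta_\nu:[0,1]\to[0,1]$ with pairwise disjoint supports, with $\beta_\nu=1$ on a neighborhood of $Z_\nu$. Let $n_\nu$ be a continuous function with $n_\nu(v)=|Z_\nu\cap[0,v]|$ outside that neighborhood. Define
$$e_\nu(x)=\frac1{|\mathcal G|}+\sum_i\beta_\nu(x_i),\qquad \operatorname{code}_\nu(x)=\sum_i(|Z_\nu|+1)^i\,n_\nu(x_i).$$
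Both functions are summable. Moreover, $e_\nu>0$ and $\sum_\nu e_\nu\le N+1\le2N$. If $e_\nu(x)<1$, then every $n_\nu(x_i)$ is an integer digit, so the code determines the interval containing each $x_i$.

**Potential.** The protocol runs $J$ stages, and stage $j$ produces a public point $y^j\in Y$. Put
$$E_j=\sum_{\nu=(\ell_1,\dots,\ell_J,a)}e_\nu\prod_{i\le j}\sigma_{\ell_i}(y^i).$$
Then $E_0\le2N$, and $E_j>0$ by (1). During stage $j$, let $w_\ell$ be the part of the sum $E_{j-1}$ with $\ell_j=\ell$. The functions $w_\ell$ are summable when the stage begins, and
$$E_{j-1}=\sum_\ell w_\ell,\qquad E_j=\sum_\ell\sigma_\ell(y^j)\,w_\ell.\tag{2}$$

**Lemma 5 (Revealing the Input).** *After the $J$ stages, there are $2g(dJ+1)$ summable functions whose publication resolves every $x$ with $E_J(x)<g$.*

*Proof.* For $\boldsymbol\ell\in\mathcal L^J$, let $O_{\boldsymbol\ell}\subset Y^J$ be the set where $\sigma_{\ell_j}(y^j)>1$ for all $j$. By (1), these sets form an open cover of $Y^J\subset\mathbb R^{dJ}$. Apply Lemma 2. For each box $B$, choose $\boldsymbol\ell(B)$ with $B\cap Y^J\subset O_{\boldsymbol\ell(B)}$.

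Let $\pi_B$ be the distance from $(y^1,\dots,y^J)$ to the complement of $B$. These functions are public. At each input, at least one and at most $dJ+1$ of them are positive. For each $a\in[g]$, apply Lemma 4 once to the family $e_{(\boldsymbol\ell(B),a)}$ and once to the family $\operatorname{code}_{(\boldsymbol\ell(B),a)}$.

Suppose $E_J(x)<g$, and pick $B$ with $\pi_B(x)>0$. Then
$$\sum_{a=1}^ge_{(\boldsymbol\ell(B),a)}(x)\le E_J(x)<g,$$
so one of these grids $\nu$ has $e_\nu(x)<1$. An input $x'$ with the same transcript has the same values of $e_\nu$ and $\operatorname{code}_\nu$. Hence $\|x-x'\|_\infty<\gamma$. ∎

### B.4 Proof of Theorem 2

The lower bound follows from the definitions. For the upper bound, set
$$d=r+3,\qquad H=\lceil\log_{4/3}(6N)\rceil,\qquad J=\lceil s/r\rceil+H,\qquad g=1.$$
Let $Y$ be the closed unit ball of $\mathbb R^d$, and put
$$\sigma_\ell(y)=\Big(1+\frac1J\Big)\frac{1+\langle\ell,y\rangle}{1+\|y\|_2}.$$
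Condition (1) holds when $\mathcal L$ is a sufficiently fine finite net of the unit sphere. Index the coordinates of $\mathbb R^d$ by residues modulo $d$.

We maintain a public position $\tau\ge0$ and a public estimate $\hat m\in\mathbb R^s$, both initially zero. Let $\eta>0$ be a small tolerance. Stage $j$ has three steps.

*Guess.* Publish $\sum_\ell w_\ell$ and $\sum_\ell w_\ell\ell$. The mean label $u=\sum_\ell w_\ell\ell/E_{j-1}$ is now public. So are
$$p_t=\hat m_t+\operatorname{clip}(t-\tau)\,(u_{t\bmod d}-\hat m_t),\qquad \omega_t=\operatorname{clip}(t-\tau+1)\operatorname{clip}(\tau+r+2-t),$$
for $t\in[s]$. The weight $\omega_t$ equals $1$ for $\tau\le t\le\tau+r+1$. It is positive only on an open interval of length $d$, and hence for at most one $t$ in each residue class.

*Check.* Publish the vector $\Psi\in\mathbb R^d$ with entries
$$\Psi_a=\sum_{t\equiv a\ (\mathrm{mod}\ d)}\omega_t\Phi_t(x,p).$$
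Each sum has at most one nonzero term, so $\|\Psi\|_2\le1/2$. Put $\Delta=\|\Psi-u\|_2$.

*Update.* Set
$$y^j=\frac{\Psi-u}{\max(\Delta,\eta)},\qquad \tau\leftarrow\tau+r\operatorname{clip}(2-\Delta/\eta),\qquad \hat m\leftarrow\hat m+\operatorname{clip}(3-\Delta/\eta)(p-\hat m).$$
All three are public. For the analysis, call the stage a *hit* at $x$ if $\Delta<\eta$, and a *miss* otherwise. The position never decreases, and a hit increases it by $r$.

**The estimate is accurate up to the current position.** We claim that, after each stage, $|\hat m_t-m_t|=o(1)$ for every $t\in[s]$ with $t<\tau+1$. Here $o(1)$ is uniform in $x$ as $\eta\to0$. Initially the claim is vacuous. If $\Delta\ge3\eta$, neither $\tau$ nor $\hat m$ changes.

Suppose $\Delta<3\eta$, and let $\tau,\hat m$ denote the values before the update. We show by induction on $t$ that $p_t=m_t+o(1)$ for $t<\tau+r+1$. For $t\le\tau$, this holds because $p_t=\hat m_t$. For $\tau<t<\tau+r+1$, we have $\omega_t=1$, and $\Phi_t$ depends only on earlier coordinates. Therefore
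$$u_{t\bmod d}=\Phi_t(x,p)+O(\eta)=\Phi_t(x,m)+o(1)=m_t+o(1).$$
If $t\ge\tau+1$, then $p_t$ equals this number. Otherwise $p_t$ is a convex combination of this number and the accurate value $\hat m_t$. This completes the induction on $t$.

If $\Delta\le2\eta$, the new estimate is $p$ and the position grows by at most $r$. If $2\eta<\Delta<3\eta$, the position is unchanged and the new estimate is a convex combination of $p$ and $\hat m$. The claim persists in both cases. Since $J$ does not depend on $\eta$, we can fix $\eta$ so that the final error in the claim is below $\zeta/2$.

**A miss reduces the potential.** Since $\langle\Psi-u,y^j\rangle\ge0$, we have
$$\langle u,y^j\rangle\le\langle\Psi,y^j\rangle\le\tfrac12\|y^j\|_2.$$
By (2),
$$\frac{E_j}{E_{j-1}}=\Big(1+\frac1J\Big)\frac{1+\langle u,y^j\rangle}{1+\|y^j\|_2}\le\Big(1+\frac1J\Big)\frac{1+\|y^j\|_2/2}{1+\|y^j\|_2}.$$
The last fraction is always at most $1$. At a miss, $\|y^j\|_2=1$ and the fraction equals $3/4$.

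**Every input is resolved.** Suppose $x$ has at least $\lceil s/r\rceil$ hits. Then $\tau\ge s$ at the end. Every input $x'$ with the same transcript has the same $\tau$ and $\hat m$, so $m(x)$ and $m(x')$ both lie within $\zeta/2$ of $\hat m$.

Otherwise $x$ has at least $H$ misses, and
$$E_J\le2N(1+1/J)^J(3/4)^H<1.$$
In this case Lemma 5 resolves $x$.

**Depth.** Each stage publishes $d+1\le5r$ numbers and then $d\le4r$ numbers. Lemma 5 publishes $2(dJ+1)\le10rJ$ more. All of this fits into $19J=O(s/r+\log N)$ rounds of rank $r$. ∎

### B.5 Proof of Theorem 3

Put $q=\lceil k/2\rceil$. If $q=1$, publish $x$. We may also assume $q\le\lfloor\log(2N)\rfloor$, since at that value $N^{1/q}\le2$ and unused rounds can have rank zero. Set
$$J=q-1,\qquad g=\lfloor(2N)^{1/q}\rfloor+1,\qquad K=2(s+2)g,$$
$$\mathcal L=\{0,\dots,3K\}^s,\qquad Y=[0,3K]^s.$$
Take the Freudenthal triangulation of $Y$, which subdivides the unit cubes and has vertex set $\mathcal L$. Let $\lambda_\ell$ be its barycentric coordinate functions. They sum to one, and at most $s+1$ of them are positive at any point. Also, $\lambda_\ell(y)>0$ implies $\|y-\ell\|_\infty\le1$. So $\sigma_\ell=(s+2)\lambda_\ell$ satisfies (1).

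**Hash functions.** A random map $\mathcal L\to[8K]$ takes at most $K$ values on a given set of $2K$ labels with probability at most
$$\binom{8K}K8^{-2K}\le(e/8)^K\le2^{-K}.$$
There are at most $|\mathcal L|^{2K}$ such sets. Hence there exist $\lfloor2\log|\mathcal L|\rfloor+1$ maps such that, on every set of $2K$ labels, at least one of them takes more than $K$ values. Let $\mathcal H$ consist of these maps and the $s$ coordinate maps $\ell\mapsto\ell_t$.

Each stage uses two rounds and a small tolerance $\eta>0$.

**First round: list the heavy labels.** For each $f\in\mathcal H$ and each value $a$, publish $\sum_{f(\ell)=a}w_\ell$. This determines $E_{j-1}$, and hence the normalized sums $\bar w(f,a)=\sum_{f(\ell)=a}w_\ell/E_{j-1}$. Define the public functions
$$\chi_\ell=\min_{f\in\mathcal H}\operatorname{clip}\big(K\bar w(f,f(\ell))-1\big).$$
For each $f$, fewer than $K$ values have normalized sum above $1/K$. So fewer than $2K$ labels have $\chi_\ell>0$. Moreover,
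$$\chi_\ell<1\quad\Longrightarrow\quad w_\ell<2E_{j-1}/K.\tag{3}$$

Let $\bar w_{t,a}$ denote the normalized sums for coordinate map $t$. For $a\in[3K]$, put
$$v_{t,a}=\eta+\max(0,\,1/K-\bar w_{t,a-1}-\bar w_{t,a}).$$
Then $\sum_av_{t,a}\ge3-2=1$. Let $\Gamma_t:[0,3K]\to[-\frac12,\frac12]$ be the increasing bijection that is linear on each $[a-1,a]$ with slope proportional to $v_{t,a}$. Let $\Gamma=(\Gamma_1,\dots,\Gamma_s)$. Both $\Gamma$ and its inverse depend continuously on the transcript.

If $\chi_\ell>0$, then $\bar w_{t,\ell_t}>1/K$ for every $t$. So the slopes of $\Gamma_t$ adjacent to $\ell_t$ are at most $\eta$, which gives
$$\chi_\ell>0\ \text{ and }\ \|y-\ell\|_\infty\le1\quad\Longrightarrow\quad\|\Gamma(y)-\Gamma(\ell)\|_\infty\le\eta.\tag{4}$$

**Second round: check the listed guesses.** By Lemma 4, publishing $2Ks$ sums makes every vector $\chi_\ell\Phi(x,\Gamma(\ell))$ public. Define a public point $p\in[-\frac12,\frac12]^s$ one coordinate at a time:
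$$\mu_{t,\ell}=\chi_\ell\operatorname{clip}\Big(2-\frac1\eta\max_{i<t}|p_i-\Gamma_i(\ell_i)|\Big),\qquad p_t=\frac{\sum_\ell\mu_{t,\ell}\Phi_t(x,\Gamma(\ell))}{\max(1,\sum_\ell\mu_{t,\ell})}.$$
An empty maximum is zero. Set $y^j=\Gamma^{-1}(p)$.

**Progress in a stage.** Call the stage a *hit* at $x$ if some label has $\lambda_\ell(y^j)>0$ and $\chi_\ell=1$. For that label, (4) gives $\mu_{t,\ell}=1$ for every $t$. So $p_t$ is a convex combination of values of $\Phi_t(x,\cdot)$ at points whose first $t-1$ coordinates are within $2\eta$ of those of $p$.

Uniform continuity and induction on $t$ now give $\|p-m(x)\|_\infty<\zeta/2$ for small $\eta$, uniformly over all hits. The transcript determines both $p$ and whether a hit occurred. So a hit resolves $x$.

If the stage is not a hit, (2) and (3) give
$$E_j=(s+2)\sum_\ell\lambda_\ell(y^j)w_\ell\le\frac{2(s+2)}KE_{j-1}=\frac{E_{j-1}}g.$$
An input with no hit therefore has $E_J\le2N/g^{q-1}<g$. One final round resolves it, by Lemma 5.

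**Depth and rank.** The protocol has $2J+1=2q-1\le k$ rounds. The two rounds of a stage have ranks $O(Ks\log K)$ and $2Ks$. The final round has rank $2g(sJ+1)$. Since $s\le N$, $g\le3N^{1/q}$ and $J\le\log N$, each rank is $O(s^2N^{1/q}\log N)$. ∎

## Appendix C. Proofs for Section 5

**Proof of Corollary 1.** The upper bound is Theorem 3, applied for every $\epsilon$. For the lower bound, Theorem 1 and Lemma 1 show that $F^{(k)}$ is a uniform limit of networks of total rank $k+1\le s$. It is therefore a uniform limit of networks of depth $k$ and rank at most $R_N(k,s)$. For large $N$, Theorem 1 forces
$$R_N(k,s)>\frac1{2k}\left\lfloor\frac N{k+1}\right\rfloor^{1/\lceil k/2\rceil}.\qquad∎$$

**Proof of Corollary 2.** Take $k=\lfloor\log N/(2\log\log N)\rfloor$, $r=k+1$ and $F=F^{(k)}$. Then $\kappa_\epsilon(F)\le r$. For large $N$,
$$(k+1)(2kr)^{\lceil k/2\rceil}\le(2k)^{k+2}\le N.$$
Theorem 1 gives $D_{r,\epsilon}(F)\ge k+1$. ∎
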